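# A short proof of the consistency criterion for the Exponential Tail approximation of extreme quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Albert, Dutfoy and Girard gave necessary and sufficient conditions for the relative extrapolation error of the Exponential Tail method to vanish. Their conditions single out three subsets of the Gumbel maximum domain of attraction. We give a short elementary proof of their theorem. One application of the mean value theorem puts the error in closed form, and Bernoulli's inequality then decides when it tends to zero. No Taylor remainder has to be estimated, and the upper bound assumed on the index of regular variation is not needed. The first order equivalents of the error are also recovered.

**Keywords:** Extreme quantiles, Extrapolation error, Exponential Tail method, Regular variation.

**AMS subject classification:** 62G32, 62G20, 26A12.

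## 1 Introduction

The Exponential Tail (ET) method [4] estimates a quantile lying beyond the sample by fitting an exponential distribution to the excesses over a high threshold. It is the version of the generalized Pareto approximation [8] designed for the Gumbel maximum domain of attraction, MDA(Gumbel). Let $F$ be a distribution function, $H=-\log(1-F)$ its cumulative hazard function, and $q(p)=H^{-1}(\log(1/p))$ the quantile exceeded with probability $p$. Given $0<p_n\le\alpha_n<1$ with $\alpha_n\to0$, the method replaces $q(p_n)$ by
$$
\tilde q_{\rm ET}(p_n;\alpha_n)=q(\alpha_n)+\sigma_n\log(\alpha_n/p_n),\qquad \sigma_n=(H^{-1})'(\log(1/\alpha_n)),
$$
and then estimates $q(\alpha_n)$ and $\sigma_n$. Even when these two quantities are known, there remains the relative extrapolation error
$$
\varepsilon_{\rm ET}(p_n;\alpha_n)=\frac{q(p_n)-\tilde q_{\rm ET}(p_n;\alpha_n)}{q(p_n)}. \tag{1}
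$$
Albert, Dutfoy and Girard [1, Theorem 1] determined the pairs $(p_n,\alpha_n)$ for which (1) tends to zero. Our aim is to simplify their proof.

Earlier work on the accuracy of extreme-value approximations includes the convergence rates of Cohen [5] and Gomes [7] for the distribution of the maximum. Beirlant, Raoult and Worms [2] studied the relative error on a high quantile; their equivalents are compared with those of [1] in [1, Remark 2]. De Valk [6] analysed the increments of $\log H^{-1}$ and introduced the regular variation assumption used below. He also showed that an exponential approximation can be accurate at every level $p=\alpha^\lambda$, $\lambda>1$, relative to $q(p)-q(\alpha)$, only if $H^{-1}$ is of extended regular variation with index one [6, Proposition 1(b)].

The only proof of the full criterion known to us is the one in [1]. It writes (1) as an integral Taylor remainder and bounds it on both sides by incomplete gamma integrals. These bounds are then studied case by case, according to the direction of variation of a normalized second derivative and the size of the argument of the integrals [1, Lemmas 1, 4 and 5].

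We work instead with the quotient $\tilde q_{\rm ET}/q(p_n)$. Put $1+h=\log p_n/\log\alpha_n$. The ET method multiplies $q(\alpha_n)$ by $1+kh$, whereas the correct factor is $(1+h)^{k'}$, where $k$ and $k'$ are two values of the same function. Comparing such factors is the purpose of Bernoulli's inequality, and this comparison replaces the three lemmas just cited.

Two ingredients are shared with [1]. Our expression for the correct factor is the mean value form of the classical Karamata representation, which is used inside the remainder in [1, Lemma 4]. Also, to state the criterion in terms of a second derivative, we need the relation behind [1, Lemma 3]. Both are proved here.

Section 2 states the results for a general function, and Section 3 specializes them to the ET approximation. Section 4 contains the proofs, and the Appendix contains the one auxiliary lemma. The applications to the Weissman approximation given in [1, Section 4] are not revisited.

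## 2 Theoretical framework

We keep the notation of [1]. The variable $t$ tends to infinity along the reals or the integers, and is usually omitted. We write $u\sim v$ for $u=v(1+o(1))$. We write $f\in RV_\rho$ if $f$ is measurable, ultimately positive, and $f(\lambda s)/f(s)\to\lambda^\rho$ as $s\to\infty$ for every $\lambda>0$. The first two assumptions describe the setting.

**(A1)** $x=x(t)$ and $y=y(t)$ satisfy $0<x\le y$ ultimately, $x\to\infty$ and $\liminf x/y>0$.

**(A2)** $\varphi$ is increasing and twice differentiable near infinity.

Define
$$
\Delta=\frac{\varphi(y)-\varphi(x)-(y-x)\varphi'(x)}{\varphi(y)},\qquad \delta=\frac{y-x}{y},\qquad
K_1(s)=\frac{s\varphi'(s)}{\varphi(s)},\qquad K_2(s)=\frac{s^2\varphi''(s)}{\varphi(s)}.
$$
The other two assumptions concern $K_1$.

**(A3)** $K_1\in RV_{\theta_1}$ for some $\theta_1\in\mathbb R$.

**(A4)** $K_1'$ is monotone near infinity.

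These are the assumptions of [1], without the restriction $\theta_1\le1$. By (A2) and (A3), $\varphi$ is ultimately positive. By (A4), $K_1'$ ultimately keeps one sign, so $K_1$ is ultimately monotone and has a limit $\ell_1\in[0,\infty]$. Lemma 1 in the Appendix shows that $K_2$ also has a limit, denoted by $\ell_2$. The following statement is [1, Proposition 1].

**Proposition 1 (Criterion for $\Delta\to0$).** *Assume (A1)–(A4).*

(i) *If $\ell_1\in\{0,1\}$, then $\ell_2=0$ and $\Delta\to0$.*

(ii) *If $\ell_1\in(0,\infty)\setminus\{1\}$, then $\ell_2=\ell_1(\ell_1-1)\neq0$, and $\Delta\to0$ is equivalent to $\delta\to0$.*

(iii) *If $\ell_1=\infty$, then $\ell_2=\infty$, and $\Delta\to0$ is equivalent to $\delta^2K_2(y)\to0$.*

In case (ii), the assertion $\ell_2\in(0,\infty)$ printed in [1] should be read as $|\ell_2|\in(0,\infty)$, as the Gaussian entry of [1, Table 1] shows.

To describe the size of $\Delta$, let $c(a,b)=\int_0^1u(1-au)^{b-2}\,du$ for $0\le a<1$ and $b\in\mathbb R$.

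**Proposition 2 (Size of $\Delta$).** *Assume (A1)–(A4).*

(i) *Let $\ell_1<\infty$. If $\ell_1\ne1$, put $\theta_2=\theta_1$; if $\ell_1=1$, assume that $|K_2|\in RV_{\theta_2}$ for some $\theta_2$. If $\delta\to\delta_\infty\in[0,1)$, then*
$$
\Delta\sim\delta^2(1-\delta_\infty)^{-\theta_2}\,c(\delta_\infty,\ell_1+\theta_2)\,K_2(x).
$$

(ii) *Let $\ell_1=\infty$ and $z=z(t)\in[x,y]$. If $\delta K_1(z)\to a\in[0,\infty]$, then $\Delta\to\int_0^aue^{-u}du$. If $a=0$, then moreover*
$$
\Delta\sim\tfrac12\delta^2K_2(x)\sim\tfrac12\delta^2K_1^2(x).
$$

This contains the six cases of [1, Proposition 2]: take $z=y$, and note that $c(0,b)=1/2$ and that $\theta_2=0$ when $\ell_1\in(0,\infty)\setminus\{1\}$.

## 3 Application to the ET approximation

Take $\varphi=H^{-1}$, $x(n)=\log(1/\alpha_n)=\tau_n'\log n$ and $y(n)=\log(1/p_n)=\tau_n\log n$. Then $\Delta(n)=\varepsilon_{\rm ET}(p_n;\alpha_n)$ and $\delta(n)=1-\tau_n'/\tau_n$. As in [1], $\alpha_n\to0$ is a standing assumption. The next result is the main theorem [1, Theorem 1].

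**Theorem 1 (Consistency of the ET approximation).** *Let $F$ be increasing and twice differentiable, and let (A3) and (A4) hold. Assume that $0<p_n\le\alpha_n<1$ and $\limsup\delta(n)<1$, that is, $\log(1/p_n)=O(\log(1/\alpha_n))$.*

(i) *If $\ell_1\in\{0,1\}$, then $\varepsilon_{\rm ET}(p_n;\alpha_n)\to0$.*

(ii) *If $\ell_1\in(0,\infty)\setminus\{1\}$, then $\varepsilon_{\rm ET}(p_n;\alpha_n)\to0$ is equivalent to $\delta(n)\to0$.*

(iii) *If $\ell_1=\infty$, then $\varepsilon_{\rm ET}(p_n;\alpha_n)\to0$ is equivalent to $\delta^2(n)K_2(\tau_n\log n)\to0$.*

*Finally, if $n\alpha_n\to\infty$ and $\delta(n)\to0$, then $\limsup\tau_n\le1$.*

Within MDA(Gumbel), the three cases define the subsets $\mathrm{MDA}_1$, $\mathrm{MDA}_2$ and $\mathrm{MDA}_3$ of [1]. They contain, respectively, the Gamma, Gaussian and lognormal distributions. Proposition 2 gives the size of the error in each of them, which is [1, Theorem 2].

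**Theorem 2 (Size of the ET error).** *Keep the hypotheses of Theorem 1, and write $\varepsilon_n=\varepsilon_{\rm ET}(p_n;\alpha_n)$.*

(i) *Let $\ell_1\in\{0,1\}$, with $\theta_2$ as in Proposition 2(i). If $\delta(n)\to\delta_\infty\in[0,1)$, then*
$$
\varepsilon_n\sim\delta^2(n)(1-\delta_\infty)^{-\theta_2}c(\delta_\infty,\ell_1+\theta_2)K_2(\tau_n'\log n).
$$

(ii) *Let $\ell_1\in(0,\infty)\setminus\{1\}$. If $\delta(n)\to\delta_\infty\in[0,1)$, then $\varepsilon_n\sim\ell_1(\ell_1-1)c(\delta_\infty,\ell_1)\delta^2(n)$.*

(iii) *Let $\ell_1=\infty$ and $z_n\in[\tau_n'\log n,\tau_n\log n]$. If $\delta(n)K_1(z_n)\to a\in[0,\infty]$, then $\varepsilon_n\to\int_0^aue^{-u}du$. If $a=0$, then $\varepsilon_n\sim\frac12\delta^2(n)K_2(\tau_n'\log n)$.*

In the setting of [1], where $np_n\to0$ and $n\alpha_n\to\infty$, one may take $z_n=\log n$. This gives the form of (iii) stated there.

## 4 Proofs of main results

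All inequalities below hold for $t$ large enough. By (A1), there is a constant $C>1$ such that $y\le Cx$. Put $h=y/x-1$, so that
$$
0\le h\le C-1\qquad\text{and}\qquad\delta\le h\le C\delta. \tag{2}
$$
We use Bernoulli's inequality in the following form: for $v>0$, the number $(1+v)^r$ is larger than $1+rv$ if $r>1$, and smaller if $0<r<1$.

**Proof of Proposition 1.** The values of $\ell_2$ are given by Lemma 1. The function $u\mapsto\log\varphi(e^u)$ has derivative $K_1(e^u)$. By the mean value theorem, there is $\xi\in[x,y]$ such that
$$
\varphi(y)/\varphi(x)=(y/x)^{K_1(\xi)}. \tag{3}
$$
Since $\varphi(x)+(y-x)\varphi'(x)=\varphi(x)(1+hK_1(x))$, we obtain the exact formula
$$
\Delta=1-\frac{1+hK_1(x)}{(1+h)^{K_1(\xi)}}. \tag{4}
$$

(i), (ii) Both $K_1(x)$ and $K_1(\xi)$ tend to $\ell_1<\infty$, and $h$ is bounded. Hence
$$
\Delta=D(h)+o(1),\qquad\text{where } D(v)=1-\frac{1+\ell_1v}{(1+v)^{\ell_1}}.
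$$
If $\ell_1\in\{0,1\}$, then $D$ is identically zero. Otherwise, by Bernoulli's inequality, the continuous function $D$ has $0$ as its only zero in the compact interval $[0,C-1]$. Thus $\Delta\to0$ if and only if $h\to0$, which by (2) means $\delta\to0$.

(iii) Here $K_1$ is ultimately nondecreasing. By (A3), with $M=2C^{\theta_1}$,
$$
2\le K_1(x)\le K_1(s)\le K_1(Cx)\le MK_1(x)\qquad\text{for all } s\in[x,y]. \tag{5}
$$
Put $A=hK_1(x)$. Bernoulli's inequality with exponent $K_1(\xi)/2\ge1$, and the bound $1+h\le e^h$, give
$$
(1+A/2)^2\le(1+h)^{K_1(\xi)}\le e^{MA}. \tag{6}
$$
Inserting this in (4), we get
$$
\Big(\frac{A}{2+A}\Big)^2\le\Delta\le1-e^{-MA}. \tag{7}
$$
So $\Delta\to0$ if and only if $A\to0$. By (2) and (5), $A/C\le\delta K_1(y)\le MA$, and by Lemma 1, $K_2\sim K_1^2$. Therefore $A\to0$ if and only if $\delta^2K_2(y)\to0$. ∎

**Proof of Theorem 1.** Assumption (A1) holds because $\alpha_n\to0$, $p_n\le\alpha_n$ and $x/y=1-\delta$. The function $\varphi=H^{-1}$ is increasing, and it is differentiable near infinity since $K_1$ is defined there. Then $\varphi'=1/H'(\varphi)$ is differentiable too, so (A2) holds. Proposition 1 gives (i)–(iii). If $n\alpha_n\to\infty$, then ultimately $\tau_n'\le1$, so that $\tau_n\le1/(1-\delta(n))$. This proves the last assertion. ∎

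The main theorem is now proved. For the equivalents we also use the uniform convergence theorem [3, Theorem 1.5.2]: if $f\in RV_\rho$, then $f(\lambda s)/f(s)\to\lambda^\rho$ uniformly for $\lambda$ in compact subsets of $(0,\infty)$.

**Proof of Proposition 2.** By Lemma 1, or by hypothesis if $\ell_1=1$, the function $|K_2|$ is regularly varying. Its index is $\theta_2$ in case (i) and $2\theta_1$ in case (ii). Lemma 1 also shows that $K_2$ is ultimately continuous. Hence $\varphi''(s)=\varphi(s)K_2(s)/s^2$ is ultimately continuous, nonzero and of constant sign. As in [1], we use Taylor's formula, here in the form
$$
\Delta=\delta^2K_2(y)\int_0^1u\,\frac{\varphi''((1-\delta u)y)}{\varphi''(y)}\,du. \tag{8}
$$

(i) Applying (3) to the points $s$ and $\lambda s$ shows that $\varphi\in RV_{\ell_1}$. Thus $|\varphi''|\in RV_{\ell_1+\theta_2-2}$. Since $1-\delta u\in[1/C,1]$, uniform convergence shows that the integral in (8) tends to $c(\delta_\infty,\ell_1+\theta_2)>0$. It also gives $K_2(y)\sim(1-\delta_\infty)^{-\theta_2}K_2(x)$, and (i) follows.

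(ii) By (2) and (5), $A/C\le\delta K_1(z)\le MA$. If $a=\infty$, then $A\to\infty$, and (7) gives $\Delta\to1=\int_0^\infty ue^{-u}du$.

If $a<\infty$, then $A$ is bounded, so $h=A/K_1(x)\to0$. Hence $\log(1+h)\sim h\sim\delta$ and, by uniform convergence, $K_1(\xi)\sim K_1(x)\sim K_1(z)$. Both $hK_1(x)$ and $K_1(\xi)\log(1+h)$ therefore tend to $a$, and (4) gives
$$
\Delta\to1-(1+a)e^{-a}=\int_0^aue^{-u}du.
$$

Finally, let $a=0$. By (3) and (6), $e^{-MA}\le\varphi(s)/\varphi(y)\le1$ on $[x,y]$, with $A\to0$. Since $h\to0$, the ratios $s/y$ and $K_2(s)/K_2(y)$ also tend to $1$ uniformly on $[x,y]$. So does $\varphi''(s)/\varphi''(y)$, and the integral in (8) tends to $1/2$. As $K_2(y)\sim K_2(x)\sim K_1^2(x)$, the proof is complete. ∎

**Proof of Theorem 2.** Assumptions (A1) and (A2) were checked in the proof of Theorem 1, so Proposition 2 applies. In case (ii), Lemma 1 gives $\theta_2=0$ and $K_2(x)\to\ell_1(\ell_1-1)$. ∎

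## Appendix: An auxiliary result

The lemma below expresses $K_2$ in terms of $K_1$ and corresponds to [1, Lemma 3]. Its proof is the usual argument for the monotone density theorem [3, Theorem 1.7.2], written out in full.

**Lemma 1.** *Assume (A2)–(A4). Then $K_2$ is ultimately continuous, and the following hold at infinity.*

(i) *If $\ell_1=0$, then $\theta_1\le0$ and $K_2\sim(\theta_1-1)K_1$.*

(ii) *If $0<\ell_1<\infty$, then $\theta_1=0$ and $K_2\to\ell_1(\ell_1-1)$.*

(iii) *If $\ell_1=\infty$, then $K_2\sim K_1^2$.*

**Proof.** Differentiating $K_1$ gives
$$
K_2(s)=K_1^2(s)-K_1(s)+sK_1'(s). \tag{9}
$$
A monotone derivative has no jumps, so $K_2$ is ultimately continuous.

Fix $\lambda>1$. By (A4) and the mean value theorem, for large $s$ the number $sK_1'(s)/K_1(s)$ lies between the two quotients
$$
\frac{K_1(\mu s)/K_1(s)-1}{\mu-1},\qquad\mu\in\{1/\lambda,\lambda\}.
$$
By (A3), these tend to $(\mu^{\theta_1}-1)/(\mu-1)$ as $s\to\infty$. Letting $\lambda\downarrow1$ shows that $sK_1'(s)/K_1(s)\to\theta_1$. Thus (9) reads
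$$
K_2=K_1\,(K_1+\theta_1-1+o(1)).
$$
If $\ell_1=0$, then $K_1$ is ultimately nonincreasing, so $\theta_1\le0$. If $0<\ell_1<\infty$, then $K_1(2s)/K_1(s)\to1$, so $\theta_1=0$. The three assertions follow. ∎
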